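\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{asum}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\pf}{\noindent\textbf{Proof}: }
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Structural Limits of Adaptive Disturbance Rejection for Port-Hamiltonian Systems with Modulated Disturbance Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a known, globally stabilized port-Hamiltonian plant with measured state. It is subject to a matched disturbance whose generator has an unknown storage matrix and an interconnection matrix that depends on the plant state. We ask which generator structures allow adaptive rejection with a radially unbounded closed-loop energy function that is continuously differentiable in the states and in the storage matrix. For lossless generators coupled to the plant only through this modulation and the matched input, with interconnection matrices in a nondegenerate convex set, we obtain an exact answer. Such a design exists for every plant if and only if the kernel of the disturbance output matrix is isotropic for all matrices in the set, or their restrictions to that kernel are proportional. In the absence of structural conditions, the sharp bound on the order of such a generator is $m+1$, where $m$ is the number of inputs. Sufficiency is constructive, and convergence of the plant state extends to dissipative generators with constant matched coupling coefficients. Necessity covers all finite-dimensional, time-invariant, locally Lipschitz controllers.
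\end{abstract}

\section{Introduction}\label{s1}
When a disturbance comes from a physical subsystem attached to the plant, the motion of the plant can change the way energy circulates inside that subsystem. A vibration mode may then act on the plant in one configuration and be isolated in another. At the same time, the masses and stiffnesses of the subsystem are seldom known accurately. The controller must therefore adapt to an oscillation that it cannot always observe.

Port-Hamiltonian (PH) models separate these two effects. The first is a dependence of the interconnection matrix on the plant state, which we call modulation. The second is uncertainty in the storage matrix. PH models also suggest a design goal, namely a closed-loop energy that decreases at least as fast as the undisturbed plant dissipates.

Without modulation, unknown frequencies are handled by adaptive internal models~\cite{nik,sim,he}, including designs for PH plants~\cite{gen}. A recent design allows the frequencies to drift with finite total variation, under an integrability condition on the input matrix~\cite{har2}. Limitations are known as well. Finite-dimensional regulators cannot in general maintain exact regulation under arbitrary small nonlinear perturbations~\cite{bin}, and linear finite-dimensional internal models can fail for uncertain time-varying plants with a known exosystem~\cite{zha}. These obstructions come from uncertainty in the plant.

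Closest to the present work, Ferguson, Wu and Ortega~\cite{fer} treat known lossless generators and sinusoids of unknown frequency. Harandi et al.~\cite{har} allow a modulated, coupled generator of order $n'$ with an arbitrary unknown storage matrix. Their first adaptive design needs $n'\le m$, where $m$ is the number of inputs. Their second replaces this bound by algebraic conditions on a regressor (see Remark~\ref{re2}). This leaves open whether restrictions of this kind belong to the designs or to the problem.

We show that some restriction is unavoidable, and we identify it for lossless generators under a nondegeneracy condition. It concerns the action of the interconnection matrix on the \emph{hidden subspace}, which consists of the generator efforts that exert no net force on the plant. The contributions are the following.
\begin{itemize}
\item For dissipative generators of any order with constant matched coupling coefficients, a smooth adaptive controller gives global convergence of the plant state in two cases: the hidden subspace is isotropic, or the generator matrix acts on it as a positive scalar function times a fixed map (Theorem~\ref{th1}).
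\item For every convex set of lossless interconnections that is neither isotropic nor proportional, we construct a plant for which no locally Lipschitz controller has a radially unbounded energy that is $C^1$ in the states and the storage matrix and dominates the plant dissipation. For this plant, no such controller keeps the states and the dissipated energy uniformly bounded under arbitrarily small parameter drift (Theorem~\ref{th2}).
\item For lossless generators without direct power coupling, these results give an exact classification of nondegenerate convex sets, and the sharp structure-free bound $n'\le m+1$ (Theorem~\ref{th3}).
\end{itemize}

\textbf{Notation}. The Euclidean and Frobenius norms are written $|\cdot|$, and $|x|_A^2=x^\top Ax$. The cone of symmetric positive definite $n'\times n'$ matrices is $\mathbb P$. Smooth means $C^\infty$. A hat denotes an estimate, and $\tilde*=\hat*-*$. We put $\mathsf J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$.

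\section{Main Results}\label{s2}
Suppose that a mode of the generator can oscillate for a long time without acting on the plant, and can later be reconnected. A tiny error in its frequency then becomes a large error in its phase before the controller receives any evidence of it. We show that, for lossless generators, there are only two algebraic ways to exclude this behavior for all storage matrices, and that each leads to an adaptive law apart from a degenerate case.

\subsection{Problem formulation}
We use the model of~\cite{har},
\begin{equation}\label{dyn}
\begin{aligned}
\dot x&=F_1(x)\nabla H_1+J(x)L_m\omega+G(x)(u-d),\\
\dot\omega&=F_2(x)L_m\omega-J^\top(x)\nabla H_1,\qquad d=G_\omega^\top L_m\omega,
\end{aligned}
\end{equation}
with $x\in\mathbb R^n$, $\omega\in\mathbb R^{n'}$ and $u,d\in\mathbb R^m$. Here $F_i=J_i-R_i$, where $J_i=-J_i^\top$ and $R_i\succeq0$. The matrix $G(x)$ has full column rank, $G_\omega$ is constant and of full rank, and all data are smooth. The generator energy is $H_2=\frac12|\omega|^2_{L_m}$. The state $x$ is measured, $\omega$ is not, and $L_m\in\mathbb P$ is the only unknown parameter. Write
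\[
y=G^\top\nabla H_1,\qquad \mathcal D(x)=(\nabla H_1)^\top R_1\nabla H_1 .
\]
The generator is called lossless if $R_2=0$.

\begin{asum}\label{as1}
\textbf{a)} $H_1\ge0$ is radially unbounded, and its minimizer $x^*$ is globally asymptotically stable for $\dot x=F_1\nabla H_1$.

\textbf{b)} $J=GJ_n$ with $J_n$ constant, and $C:=G_\omega^\top-J_n\ne0$. \hfill$\square$
\end{asum}

The net disturbance is $d_n=CL_m\omega$, so the excluded case $C=0$ needs no control. The hidden subspace is $\mathcal N=\operatorname{null}(C)$. Let the columns of $N$ be a basis of it.

\begin{defn}\label{df1}
A set $\mathcal F$ of $n'\times n'$ matrices is \emph{isotropic} if $N^\top FN=0$ for all $F\in\mathcal F$. It is \emph{proportional} if the matrices $FN$, $F\in\mathcal F$, are scalar multiples of one fixed matrix. \hfill$\square$
\end{defn}

By a \emph{controller} we mean a system
\begin{equation}\label{ctrl}
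\dot\xi=f_c(x,\xi),\qquad u=h_c(x,\xi),
\end{equation}
of any finite dimension, with $f_c,h_c$ locally Lipschitz. It may depend on all data in (\ref{dyn}) except $L_m$.

\begin{defn}\label{df2}
An \emph{energy certificate} for (\ref{ctrl}) is a $C^1$ function $\bar H(x,\xi,\omega,L_m)\ge0$ that is radially unbounded in $(x,\xi,\omega)$, uniformly for $L_m$ in compact subsets of $\mathbb P$, and satisfies
\begin{equation}\label{cert}
\dot{\bar H}\le-\mathcal D(x)
\end{equation}
in closed loop for every constant $L_m\in\mathbb P$. \hfill$\square$
\end{defn}

Inequality (\ref{cert}) is the one on which the stability arguments of~\cite{har} rest. We require neither a separable $\bar H$ nor a particular closed-loop structure. The next property refers only to trajectories.

\begin{defn}\label{df3}
A controller is \emph{drift tolerant} if, for every $L_0\in\mathbb P$ and every compact set of initial states, there are $\epsilon,c>0$ with the following property. Whenever $L_m(t)$ is piecewise constant, starts at $L_0$ and has total variation at most $\epsilon$, the solutions from that set satisfy
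\[
|(x,\xi,\omega)(t)|+\int_0^t\mathcal D(x(\tau))\,d\tau\le c\qquad(t\ge0).
\]
The states are continuous across the jumps of $L_m$. \hfill$\square$
\end{defn}

\begin{lem}\label{lm1}
A controller with an energy certificate is drift tolerant. \hfill$\square$
\end{lem}

\pf
Let $\mathcal B\subset\mathbb P$ be a closed ball centered at $L_0$, and let $h_0$ bound $\bar H(\cdot,L_0)$ on the initial set. The states with $\bar H(\cdot,L)\le h_0+1$ for some $L\in\mathcal B$ lie in a compact set $\mathcal K$. Let $\ell>0$ bound $|\partial\bar H/\partial L_m|$ on $\mathcal K\times\mathcal B$, and take $\epsilon$ smaller than $1/\ell$ and the radius of $\mathcal B$. Between jumps, $\bar H+\int_0^t\mathcal D$ does not increase. A jump of size $\epsilon'$ at a state in $\mathcal K$ adds at most $\ell\epsilon'$. By induction over the jumps, $\bar H+\int_0^t\mathcal D\le h_0+1$ and the state remains in $\mathcal K$. \hfill$\blacksquare$

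\subsection{Structures that admit adaptation}
\begin{asum}\label{as2}
One of the following holds for all $x$.

\textbf{a)} $N^\top F_2(x)N=0$. In this case we put $a(x)=1$.

\textbf{b)} $F_2(x)N=a(x)B_0$, with $B_0$ constant and $a$ smooth and positive. \hfill$\square$
\end{asum}

An orthogonal change of generator coordinates preserves the form of (\ref{dyn}). In this subsection we therefore take $C=[D\ \ 0]$ and $N=[0\ \ I]^\top$, where $D\in\mathbb R^{m\times k}$ has full column rank. Put
\[
v=[I_k\ \ 0]L_m\omega,\qquad b(x)=-J^\top\nabla H_1,
\]
so that $d_n=Dv$. We first construct an estimator that is driven by $v$, and then remove the need to measure $v$. Case a) uses a passivity-based adaptive observer of the type studied in~\cite{bes}. Case b) uses the filters of Kreisselmeier~\cite{kre} and Zhang~\cite{zh}.

\begin{lem}\label{lm2}
Under Assumptions~\ref{as1} and~\ref{as2}, there is a smooth estimator, independent of $L_m$, of the form
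\begin{equation}\label{est}
\dot\eta=f(x,\eta)+B(x,\eta)\delta,\qquad\delta:=v-\hat v(\eta),
\end{equation}
and there are smooth nonnegative functions $V(\eta,\omega,L_m)$ and $\kappa(L_m)$ such that, at every state,
\begin{equation}\label{V}
\dot V\le-a(x)|\delta|^2,\qquad|\nabla_\eta V|^2\le\kappa V .
\end{equation}
\hfill$\square$
\end{lem}

\pf
\emph{Case a).} Partition $\omega$, $b$, $F_2=[F_{ij}]$ and $L_m=[L_{ij}]$ into blocks of sizes $k$ and $n'-k$. Since $F_{22}=0$ and $R_2\succeq0$, only the first diagonal block of $R_2$ can be nonzero. Thus $F_{21}=-F_{12}^\top$ and $F_{11}+F_{11}^\top\preceq0$. Define
\[
M=L_{11}^{-1},\quad\Pi=L_{21}M,\quad S=L_{22}-L_{21}ML_{12}\succ0 .
\]
Then $Mv=\omega_1+\Pi^\top\omega_2$ and $L_m\omega=(v,\ \Pi v+S\omega_2)$. Consequently,
\begin{align*}
M\dot v&=F_v v+F_{12}S\omega_2+b_1+\Pi^\top b_2,\\
\dot\omega_2&=-F_{12}^\top v+b_2,
\end{align*}
where $F_v=F_{11}+F_{12}\Pi-\Pi^\top F_{12}^\top$ satisfies $F_v+F_v^\top\preceq0$.

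The second equation contains no unknown parameter. The first can be written as $\dot v=\Theta\varphi(x,v,\omega_2)$. Here $\varphi$ lists the entries of $b$ and all products of an entry of $F_2$ with an entry of $(v,\omega_2)$, and $\Theta$ depends smoothly on $L_m$ alone. With $\hat\varphi=\varphi(x,\hat v,\hat\omega_2)$, take $\eta=(\hat v,\hat\omega_2,\hat\Theta)$ and
\[
\dot{\hat v}=\hat\Theta\hat\varphi+\delta,\quad
\dot{\hat\omega}_2=-F_{12}^\top\hat v+b_2,\quad
\dot{\hat\Theta}=\delta\hat\varphi^\top .
\]
Since $\delta=-\tilde v$, the errors obey
\begin{align*}
M\dot{\tilde v}&=F_v\tilde v+F_{12}S\tilde\omega_2+M\tilde\Theta\hat\varphi-M\tilde v,\\
\dot{\tilde\omega}_2&=-F_{12}^\top\tilde v,\qquad
\dot{\tilde\Theta}=-\tilde v\hat\varphi^\top .
\end{align*}
Set
\[
V=\tfrac12\tr(L_m)\big(|\tilde v|_M^2+|\tilde\omega_2|_S^2+\tr(\tilde\Theta^\top M\tilde\Theta)\big).
\]
The cross terms in $\dot V$ cancel, leaving $\dot V\le-\tr(L_m)|\tilde v|_M^2\le-|\delta|^2$.

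\emph{Case b).} Write $F_2(x)=[K(x)\ \ a(x)B_0]$ and $A=[0\ \ B_0]L_m$, so that $\dot\omega=aA\omega+Kv+b$. Let $s^{n'}+\sum_jc_js^{n'-j}$ be the characteristic polynomial of $A$. Put $A_0=I$, $A_j=AA_{j-1}+c_jI$, and
\[
Y_j=[I_k\ \ 0]L_mA_{j-1},\qquad w_j=Y_j\omega .
\]
Then $w_1=v$, and $w_{n'+1}=0$ by the Cayley--Hamilton theorem. For $1\le j\le n'$,
\[
\dot w_j=a(w_{j+1}-c_jv)+Y_j(Kv+b).
\]
Choose a Hurwitz polynomial $s^{n'}+\sum_j\lambda_js^{n'-j}$. Define the Hurwitz matrix $\Lambda$, acting on $w=(w_1,\dots,w_{n'})$, by $(\Lambda w)_j=w_{j+1}-\lambda_jw_1$. Let $\theta$ collect the numbers $\lambda_j-c_j$ and the entries of the $Y_j$. Then
\[
\dot w=a\Lambda w+\Psi(x,v)\theta,
\]
where $\Psi$ is known and affine in $v$. Take $\eta=(\Upsilon,\hat\theta)$ and
\[
\dot\Upsilon=a\Lambda\Upsilon+\Psi(x,\hat v+\delta),\quad
\dot{\hat\theta}=a\Upsilon_1^\top\delta,\quad
\hat v=\Upsilon_1\hat\theta,
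\]
where $\Upsilon_1$ consists of the first $k$ rows of $\Upsilon$. This has the form (\ref{est}).

The error $e=w-\Upsilon\theta$ satisfies $\dot e=a\Lambda e$, and $\delta=e_1-\Upsilon_1\tilde\theta$. Let $P\succ0$ solve $\Lambda^\top P+P\Lambda=-I$, and set $V=|e|_P^2+|\tilde\theta|^2$. Then
\[
\dot V=-a|e|^2+2a(e_1-\delta)^\top\delta\le-a|\delta|^2 .
\]

In both cases $V$ is a nonnegative quadratic polynomial in $\eta$ whose Hessian depends smoothly on $L_m$ alone. The second inequality in (\ref{V}) therefore holds with $\kappa$ equal to twice the trace of this Hessian. \hfill$\blacksquare$

Recovering the term $B\delta$ from $x$ by integration by parts would require the solution of a partial differential equation. We avoid this by dynamic scaling, following Karagiannis, Sassano and Astolfi~\cite{ksa}. Since $\kappa$ is unknown, we use a gain that grows faster than every exponential of the scaling variable.

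Regard $\eta$ as a column vector. Let $\bar G=GD$, with columns $\bar G_i$, and put
\[
\bar y=\bar G^\top\nabla H_1,\qquad
\beta(x,\eta)=B(\bar G^\top\bar G)^{-1}\bar G^\top .
\]
Thus $\beta\bar G=B$. Write $\beta'[p,q]$ for the derivative of $\beta$ at $(x,\eta)$ in the direction $(p,q)$. The controller state is $\xi=(\zeta,Z,r)$, where $\zeta$ has the size of $\eta$, $Z$ has the size of $\beta$, and $r\in\mathbb R$. Define
\begin{gather*}
\eta=\zeta-Zx,\qquad\tilde Z=Z-\beta(x,\eta),\qquad\gamma=e^{r^2}/a(x),\\
g=F_1\nabla H_1-\gamma\bar G\bar y,\qquad T_i=\beta'[-\bar G_i,Z\bar G_i].
\end{gather*}
All of these are explicit smooth functions of $(x,\xi)$.

\begin{theorem}\label{th1}
Consider (\ref{dyn}) under Assumptions~\ref{as1} and~\ref{as2}, with the controller
\begin{subequations}\label{con}
\begin{align}
u&=D\big(\hat v(\eta)-\gamma\bar y\big),\\
\dot Z&=\beta'[g,f]-\Big(\gamma\sum_i|T_i|^2+\frac{|\bar G|^2}{2a}\Big)\tilde Z,\label{Z}\\
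\dot\zeta&=f+Zg+\dot Zx,\qquad\dot r=\frac{|\tilde Z\bar G|^2}{2a},
\end{align}
\end{subequations}
where $\dot Z$ in the last line stands for the right side of (\ref{Z}). For every $L_m\in\mathbb P$ and every initial state, the solution exists for all $t\ge0$, the error $u-d_n$ is square integrable, and $x(t)\to x^*$.

If $J=0$, the controller also has a smooth energy certificate, all signals are bounded, and $u-d\to0$. \hfill$\square$
\end{theorem}

\pf
\emph{Energy balance.} In closed loop,
\[
\dot x=g-\bar G\delta,\qquad
\dot\eta=f+Z\bar G\delta=f+B\delta+\tilde Z\bar G\delta .
\]
By (\ref{V}) and Young's inequality,
\[
\dot V\le-a|\delta|^2+\sqrt{\kappa V}\,|\tilde Z\bar G|\,|\delta|
\le-\tfrac a2|\delta|^2+\kappa\dot rV .
\]
Let $U=2e^{\kappa^2/4-\kappa r}V$. Since $\kappa^2/4-\kappa r\ge-r^2$, we obtain
\[
\dot U\le-|\delta|^2/\gamma .
\]
Next, $\dot\beta=\beta'[g,f]+\sum_i\delta_iT_i$, so
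\[
\dot{\tilde Z}=-\Big(\gamma\sum_i|T_i|^2+\frac{|\bar G|^2}{2a}\Big)\tilde Z-\sum_i\delta_iT_i .
\]
Together with $0\le\dot r\le|\bar G|^2|\tilde Z|^2/(2a)$, this gives
\[
\frac d{dt}\Big(\tfrac12|\tilde Z|^2+\sqrt{1+r^2}\Big)\le\frac{|\delta|^2}{4\gamma}.
\]
Finally,
\[
\dot H_1=-\mathcal D-\gamma|\bar y|^2-\bar y^\top\delta
\le-\mathcal D-\frac\gamma2|\bar y|^2+\frac{|\delta|^2}{2\gamma}.
\]
Hence $W=H_1+U+\frac12|\tilde Z|^2+\sqrt{1+r^2}$ satisfies
\begin{equation}\label{W}
\dot W\le-\mathcal D-\frac\gamma2|\bar y|^2-\frac{|\delta|^2}{4\gamma}.
\end{equation}

\emph{Existence and convergence.} By (\ref{W}), the quantities $x,r,\tilde Z,V$ are bounded on the maximal interval of existence. Thus $\gamma$ is bounded above and away from zero, and $\bar y,\delta$ are square integrable. The state $\omega$ solves a linear equation with bounded coefficients and input, so it is bounded on bounded intervals. In case a), the bound on $V$ gives the same property for $\eta$.

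In case b), $V$ bounds $\hat\theta$, and it remains to bound $\Upsilon$. Let $\bar\lambda$ be the largest eigenvalue of $P$, and put $\nu=(1+\tr\Upsilon^\top P\Upsilon)^{1/2}$. The derivative $\dot\Upsilon$ differs from $a\Lambda\Upsilon+\Psi(x,v)$ by a term of norm at most $|\tilde Z\bar G||\delta|$. Therefore
\begin{equation}\label{nu}
\begin{aligned}
\dot\nu&\le-\frac a{2\bar\lambda}(\nu-1)+\Xi+\frac{|\delta|^2}{4\gamma},\\
\Xi&:=\bar\lambda^{1/2}|\Psi(x,v)|+\bar\lambda\gamma|\tilde Z\bar G|^2 .
\end{aligned}
\end{equation}
This bounds $\Upsilon$ on bounded intervals. In both cases, $Z=\tilde Z+\beta$ and $\zeta=\eta+Zx$ cannot escape in finite time either. The solution is therefore global, and $u-d_n=-D(\delta+\gamma\bar y)$ is square integrable.

Let $\Phi_T$ be the flow of $\dot x=F_1\nabla H_1$. Since $x$ is bounded, Gronwall's inequality gives, for each fixed $T$, a constant $c_T$ such that
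\[
|x(t+T)-\Phi_T(x(t))|\le c_T\int_t^{t+T}|u-d_n|\,d\tau .
\]
The right side tends to zero as $t\to\infty$. By Assumption~\ref{as1}, $\Phi_T\to x^*$ uniformly on compact sets as $T\to\infty$. Hence $x(t)\to x^*$.

\emph{Certificate.} Let $J=0$. Then $\dot H_2\le0$, so
\[
W_1=W+H_2+\tr(L_m+L_m^{-1})
\]
also satisfies (\ref{W}). On a sublevel set of $W_1$, the matrix $L_m$ stays in a compact subset of $\mathbb P$, and $x,\omega,r,\tilde Z,V$ are bounded. In case a), this bounds $\eta$, hence $Z$ and $\zeta$, and we take $\bar H=W_1$.

In case b), the function $1+2\bar\lambda\Xi/a$ is bounded on each sublevel set of $W_1$. It is thus at most $\Gamma(W_1)$ for some smooth, positive, nondecreasing $\Gamma$. By (\ref{nu}), $\dot\nu\le|\delta|^2/(4\gamma)$ whenever $\nu\ge\Gamma(W_1)$. Take a smooth unbounded function $\phi$ that vanishes on $(-\infty,0]$ and has $0\le\phi'\le1$, and set
\[
\bar H=W_1+\Gamma(W_1)+\phi\big(\nu-\Gamma(W_1)\big).
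\]
Then
\[
\dot{\bar H}=\dot W_1+(1-\phi')\Gamma'\dot W_1+\phi'\dot\nu
\le\dot W_1+\frac{|\delta|^2}{4\gamma}\le-\mathcal D .
\]
A bound on $\bar H$ bounds $W_1$ and $\nu$, and hence all states.

In both cases the closed-loop state is bounded. So $u-d$ has a bounded derivative, and it tends to zero by Barbalat's lemma. \hfill$\blacksquare$

\begin{remark}\label{re1}
Case a) covers $\mathcal N=\{0\}$, which is the rank hypothesis of~\cite[Theorem~2]{har}. With $C=[I_m\ \ 0]$ it also covers, in every order, the dissipative matrices
\[
F_2(x)=\begin{bmatrix}F_{11}(x)&F_{12}(x)\\-F_{12}^\top(x)&0\end{bmatrix},
\]
even when $F_{12}(x)$ changes rank. Case b) covers every constant $F_2$. Neither case requires observability, persistent excitation, an integrability condition on $G$, or the signals $\dot x$, $\dot G$ and $\dot F_2$. When $J\ne0$, we do not claim that $\omega$ or $u$ is bounded. \hfill$\square$
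\end{remark}

\subsection{Structures that obstruct adaptation}
From now on $J=0$, so $C=G_\omega^\top$. We first show that, if both properties in Definition~\ref{df1} fail, then for some storage matrix there is an oscillator that one interconnection hides and another reveals.

\begin{lem}\label{lm3}
Let $\mathcal F$ be a set of skew-symmetric matrices that is neither isotropic nor proportional. There are $F_0,F_*\in\mathcal F$ and an invertible matrix $[E\ \ \bar E]$, with $E\in\mathbb R^{n'\times2}$, such that
\begin{equation}\label{split}
\begin{gathered}
CE=0,\qquad E^\top F_0E=\mathsf J,\qquad\bar E^\top F_0E=0,\\
C\bar E\bar E^\top F_*E\ne0 .
\end{gathered}
\end{equation}
\hfill$\square$
\end{lem}

\pf
Choose $F_0\in\mathcal F$ and $v_1,v_2\in\mathcal N$ with $v_1^\top F_0v_2\ne0$. Call a plane $\mathcal V\subseteq\mathcal N$ \emph{regular} if the bilinear form of $F_0$ is nonzero on it. Such a plane has a basis matrix $E$ with $E^\top F_0E=\mathsf J$.

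Suppose that some $F\in\mathcal F$ satisfies $F\mathcal V\subseteq F_0\mathcal V$ for all regular planes. For each of them, $FE=F_0EX$ with $X\in\mathbb R^{2\times2}$. The matrix $\mathsf JX=E^\top FE$ is skew-symmetric, so $X=a_{\mathcal V}I$ for a scalar $a_{\mathcal V}$. Since $F_0v_1\ne0$, this scalar has the same value $a$ for all regular planes containing $v_1$. For any $w\in\mathcal N$ and all small $t$, the plane spanned by $v_1$ and $v_2+tw$ is regular. Thus $F(v_2+tw)=aF_0(v_2+tw)$, which gives $FN=aF_0N$.

Since $\mathcal F$ is not proportional, there must be $F_*\in\mathcal F$, a regular plane $\mathcal V$ and $w\in\mathcal V$ with $F_*w\notin F_0\mathcal V$. Let $E$ be a basis matrix of this plane as above, and let $E_0$ be a basis matrix of $(F_0\mathcal V)^\perp$. Regularity gives $\mathcal V\cap(F_0\mathcal V)^\perp=\{0\}$, so $[E\ \ E_0]$ is invertible. Moreover, $CE_0\ne0$ because $C\ne0$ and $CE=0$, and $g_0:=E_0^\top F_*w\ne0$.

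As $S$ ranges over the symmetric matrices, $Sg_0$ takes every value. The linear map $S\mapsto CE_0Sg_0$ is therefore nonzero, and so it is nonzero at some $S\succ0$. The matrix $\bar E=E_0S^{1/2}$ satisfies (\ref{split}). \hfill$\blacksquare$

The next proof alternates long hidden periods with brief reconnections. Converting a small frequency shift into a phase reversal in this way is the principle of Ramsey's method of separated fields~\cite{ram}. Here the reconnections must become weaker, because they are produced by a smooth plant that converges to its equilibrium.

\begin{theorem}\label{th2}
Fix $G_\omega$, and let $\mathcal F$ be a convex set of skew-symmetric matrices that is neither isotropic nor proportional. There is a system (\ref{dyn}) satisfying Assumption~\ref{as1}, with
\[
n=m+2,\quad H_1=\tfrac12|x|^2,\quad J=0,\quad F_2(x)\in\mathcal F,
\]
and with $G$ constant, for which no controller (\ref{ctrl}) is drift tolerant. In particular, no controller for this system has an energy certificate. \hfill$\square$
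\end{theorem}

\pf
\emph{The generator.} Take $F_0,F_*,E,\bar E$ from Lemma~\ref{lm3}. For $s>0$ and $0\le\alpha\le1$, put
\[
L(s)=sEE^\top+\bar E\bar E^\top,\qquad F(\alpha)=F_0+\alpha(F_*-F_0).
\]
Use the coordinates $p=E^\top\omega$ and $q=\bar E^\top\omega$. Then $L(s)\omega=sEp+\bar Eq$, and $d=C\bar Eq$ for every $s$. We need two regimes. If $\alpha=0$, then (\ref{split}) gives
\begin{equation}\label{hid}
\dot p=s\mathsf Jp,\qquad\dot q=\bar E^\top F_0\bar Eq .
\end{equation}
If $s=1$, then
\begin{equation}\label{rev}
\begin{bmatrix}\dot p\\\dot q\end{bmatrix}
=[E\ \ \bar E]^\top F(\alpha)[E\ \ \bar E]\begin{bmatrix}p\\q\end{bmatrix}.
\end{equation}
In both regimes the transition matrices of $(p,q)$ are orthogonal.

Let $\chi(t)=e^{-1/t}$ for $t>0$, and $\chi(t)=0$ otherwise. For $0<\rho\le1$, drive (\ref{rev}) on $[0,1]$ with
\begin{equation}\label{pulse}
\alpha_\rho(t)=\chi\big(\rho\sin(\chi(\rho)t)\big),
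\end{equation}
which is positive on $(0,1]$. Let $d_{\rho,p_0}$ be the output from the initial state $(p_0,0)$. Define the $2\times2$ matrix $Q_\rho\succeq0$ by
\[
p_0^\top Q_\rho p_0=\int_0^1\Big|\int_0^td_{\rho,p_0}(\tau)\,d\tau\Big|^2dt .
\]
Variation of constants in the equation for $q$ gives, as $t\downarrow0$,
\[
d_{\rho,p_0}(t)=\big(C\bar E\bar E^\top F_*Ep_0+O(t)\big)\int_0^t\alpha_\rho(\tau)\,d\tau .
\]
By (\ref{split}), this output is not identically zero for a suitable $p_0$. Hence $h(\rho):=\tr Q_\rho$ is positive on $(0,1]$. It is also continuous.

\emph{The plant.} Lemma~\ref{lm4} in the Appendix, applied to $h$, provides smooth functions $\Omega,\mu\ge0$ on $\mathbb R^2$ and sequences $\rho_j,\tau_j$. With $x=(y,z)\in\mathbb R^m\times\mathbb R^2$, take
\begin{equation}\label{plant}
\begin{gathered}
\dot y=-y+u-d,\qquad\dot z=\Omega(z)\big(\mathsf J-\mu(z)I\big)z,\\
F_2(x)=F(\chi(z_2)).
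\end{gathered}
\end{equation}
This system has the form (\ref{dyn}), satisfies Assumption~\ref{as1}, and has $\mathcal D\ge|y|^2$. Convexity gives $F_2(x)\in\mathcal F$.

The state $z$ spirals toward the origin, independently of the controller. On the orbit through $(1,0)$, the modulation during the first unit of time of turn $j$ is (\ref{pulse}) with $\rho=\rho_j$. It vanishes during the lower half of that turn, which lasts a time $\tau_j$. By Lemma~\ref{lm4},
\begin{equation}\label{sums}
\sum_jh(\rho_j)=\infty,\qquad\sum_j\frac1{\tau_j}<\infty .
\end{equation}

\emph{The drift.} Suppose that a controller is drift tolerant. Let $\epsilon,c$ correspond to $L_0=L(1)$ and to the initial set
\[
|x|\le1,\qquad\xi=0,\qquad|p|^2+|q|^2=1 .
\]
By (\ref{sums}), we can choose $j_0$ with $2\pi|EE^\top|\sum_{j\ge j_0}\tau_j^{-1}\le\epsilon$. Start from $y=0$, $z=(\rho_{j_0},0)$ and $\xi=0$, with $(p,q)$ uniformly distributed on the unit sphere. Let $t_j$ be the time at which turn $j$ begins.

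Independently of the initial state, draw independent fair bits $\sigma_j\in\{0,1\}$ for $j\ge j_0$. Set $L_m=L(s)$, where $s=1$ on the upper half of every turn and
\[
s=1+\sigma_j\pi/\tau_j
\]
on the lower half of turn $j$. Every realization has total variation at most $\epsilon$. All runs therefore remain in one closed ball, and
\begin{equation}\label{bound}
\int_0^\infty|y|^2dt\le c .
\end{equation}

Only the regimes (\ref{hid}) and (\ref{rev}) occur. For fixed bits, the evolution of $(p,q)$ is an orthogonal map that does not depend on its initial value. Thus $(p,q)$ stays uniformly distributed on the sphere, and
\begin{equation}\label{cov}
\mathbb E\big[p(t_j)p(t_j)^\top\big]=I_2/n' .
\end{equation}

\emph{The contradiction.} Fix $j>j_0$. Compare a run with the run obtained by flipping $\sigma_{j-1}$ only. Mark the second run by a prime, and write $\Delta$ for the difference between the two.

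By (\ref{hid}), the two runs have the same $q$, and hence the same $d$, up to time $t_j$. By uniqueness of solutions, they have the same $(x,\xi)$ at $t_j$. Their hidden phases differ by $\pi$, so $p'(t_j)=-p(t_j)$. Therefore
\[
\Delta d(t_j+t)=2d_{\rho_j,p(t_j)}(t),\qquad0\le t\le1 .
\]

Let $\|\cdot\|_j$ be the $L^2$ norm on $[t_j,t_j+1]$. The maps $f_c,h_c$ are Lipschitz on the ball that contains all runs. Since $\Delta z=0$ and $\Delta\xi(t_j)=0$, Gronwall's inequality gives $\|\Delta u\|_j\le\ell\|\Delta y\|_j$, with $\ell$ independent of $j$ and of the run. From (\ref{plant}),
\[
\int_{t_j}^t\Delta d\,d\tau=-\Delta y(t)+\int_{t_j}^t(\Delta u-\Delta y)\,d\tau .
\]
Taking $L^2$ norms yields
\begin{align*}
4p(t_j)^\top Q_{\rho_j}p(t_j)&\le(\ell+2)^2\|\Delta y\|_j^2\\
&\le2(\ell+2)^2\big(\|y\|_j^2+\|y'\|_j^2\big).
\end{align*}
The two runs have the same distribution. Taking expectations and using (\ref{cov}), we find
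\[
\mathbb E\|y\|_j^2\ge\frac{h(\rho_j)}{n'(\ell+2)^2}.
\]
The intervals $[t_j,t_j+1]$ are disjoint. By (\ref{sums}), $\mathbb E\int_0^\infty|y|^2dt=\infty$, which contradicts (\ref{bound}). The last assertion of the theorem follows from Lemma~\ref{lm1}. \hfill$\blacksquare$

The two theorems now combine into a classification. For fixed $G_\omega$, call a system (\ref{dyn}) an \emph{$\mathcal F$-system} if it satisfies Assumption~\ref{as1}, has $J=0$, and has $F_2(x)\in\mathcal F$ for all $x$.

\begin{theorem}\label{th3}
Fix a full rank matrix $G_\omega\in\mathbb R^{n'\times m}$.

\textbf{a)} Let $n'>m$, and let $\mathcal F$ be a nonempty convex set of skew-symmetric matrices that is nondegenerate, meaning that $FN\ne0$ for every $F\in\mathcal F$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\mathcal F$ is isotropic or proportional.
\item[(ii)] Every $\mathcal F$-system has a controller with an energy certificate.
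\item[(iii)] Every $\mathcal F$-system has a drift tolerant controller.
\end{enumerate}

\textbf{b)} If $\mathcal F$ is the set of all skew-symmetric matrices, then each of (ii) and (iii) holds if and only if $n'\le m+1$.

In the affirmative cases, the controller can be chosen smooth and such that $x\to x^*$ and $u-d\to0$ for every constant $L_m\in\mathbb P$ and every initial state. \hfill$\square$
\end{theorem}

\pf
For a), Lemma~\ref{lm1} gives (ii)$\Rightarrow$(iii), and Theorem~\ref{th2} gives (iii)$\Rightarrow$(i). Assume (i). If $\mathcal F$ is isotropic, Assumption~\ref{as2}a) holds. Otherwise $FN=a(F)B_0$ with $B_0\ne0$, where
\[
a(F)=\tr(B_0^\top FN)/|B_0|^2 .
\]
This linear function has no zero on the convex set $\mathcal F$. After changing the sign of $B_0$ if necessary, it is positive there, so Assumption~\ref{as2}b) holds. Theorem~\ref{th1} now gives (ii) and the convergence statements.

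For b), if $n'\le m+1$, then $\dim\mathcal N\le1$. Every skew-symmetric form vanishes on $\mathcal N$, and Theorem~\ref{th1} applies. If $n'\ge m+2$, choose orthonormal vectors $v_1,v_2\in\mathcal N$ and $v_3\in\mathcal N^\perp$. The matrix $v_2v_1^\top-v_1v_2^\top$ violates isotropy. This matrix and $v_3v_1^\top-v_1v_3^\top$ map $v_1$ to $v_2$ and $v_3$, respectively, so proportionality fails too. Theorem~\ref{th2} applies. \hfill$\blacksquare$

\textbf{Discussion:} Nondegeneracy holds, for example, when the matrices in $\mathcal F$ are nonsingular. For a polytope, condition (i) is a test on the vertices $F^{(i)}$: either all $N^\top F^{(i)}N$ vanish, or the matrices $F^{(i)}N$ span a space of dimension at most one.

The smallest obstruction has $m=1$, $n'=3$, $G_\omega=(1,0,0)^\top$ and
\[
F_2=\begin{bmatrix}0&-\varepsilon\alpha&0\\\varepsilon\alpha&0&-1\\0&1&0\end{bmatrix},
\qquad L_m=\operatorname{diag}(1,s,s),
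\]
where $0\le\alpha(x)\le1$. If $s$ is known, the controller of~\cite[Lemma~1]{har} achieves (\ref{cert}) for that value of $s$ and any modulation. If $\alpha$ is constant, Theorem~\ref{th1} provides a certificate for unknown $L_m$. When modulation and uncertainty are both present, the proof of Theorem~\ref{th2} applies for every $\varepsilon>0$, and it uses only values of $s$ arbitrarily close to $1$. Thus one uncertain scalar and an arbitrarily weak modulation suffice.

The scope of the obstruction should be kept in mind. It provides one plant, with a slowly settling unactuated mode, and does not say that every plant fails. It excludes energy certificates and drift tolerance, but not the bare convergence $x\to x^*$. We do not prove necessity for damped generators or for a prescribed nonzero coupling $J$. Among convex sets of lossless interconnections with $J=0$, the only case left undecided is a proportional, nonisotropic set that contains a matrix with $FN=0$.

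\begin{remark}\label{re2}
The second adaptive design of~\cite{har} assumes $G_\omega^\top\Omega_m(\hat\omega)=0$, where $\Omega_m(\hat\omega)$ is the matrix of the map $L\mapsto L\hat\omega$ on symmetric matrices. This map is onto whenever $\hat\omega\ne0$. For a fully unknown storage matrix, the assumption therefore forces $\hat\omega=0$, and it does not remove the bound $n'\le m$. Theorem~\ref{th1} removes that bound under conditions on the known data alone. Within the class of Theorem~\ref{th3}a), no other controller of the form (\ref{ctrl}) and no other choice of energy certificate can weaken these conditions. \hfill$\square$
\end{remark}

\appendix
\section*{Construction of the Modulating Subsystem}
\begin{lem}\label{lm4}
Let $h$ be continuous and positive on $(0,1]$. There are smooth functions $\Omega,\mu\ge0$ on $\mathbb R^2$ such that the origin of $\dot z=\Omega(\mathsf J-\mu I)z$ is globally asymptotically stable and the orbit through $(1,0)$ has the following properties. It makes infinitely many turns, and turn $j\ge0$ starts at a point $(\rho_j,0)$. The upper half of this turn has constant radius $\rho_j$ and angular speed $\chi(\rho_j)<1$. The lower half lasts a time $\tau_j$, and (\ref{sums}) holds. \hfill$\square$
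\end{lem}

\pf
We use the following construction twice. Let $g$ be a positive function on $(0,1]$ that is bounded away from zero on compact subsets, and put
\[
g^\flat(\rho)=\sum_{i\ge1}2^{-i}\min\Big\{1,\inf_{[2^{-i},1]}g\Big\}\,\chi(\rho-2^{-i}).
\]
All derivatives of $\chi$ are bounded, so $g^\flat$ is smooth. It is nondecreasing, vanishes for $\rho\le0$, and is positive for $\rho>0$. Only the terms with $2^{-i}<\rho$ contribute, so $g^\flat\le g$ on $(0,1]$.

Use polar coordinates $(\rho,\vartheta)$. Let $\psi$ be a smooth $2\pi$-periodic function with values in $[0,1]$, equal to $0$ on $[0,\pi]$ and to $1$ on $[5\pi/4,7\pi/4]$. Set $\mu=\psi(\vartheta)h^\flat(\rho)$. For any $\Omega$ that is positive off the origin, the orbits satisfy
\[
d\rho/d\vartheta=-\psi(\vartheta)h^\flat(\rho)\rho .
\]
This equation determines the radii $\rho_j$ before $\Omega$ is chosen. Since $h^\flat(\rho)>0$ for $\rho>0$, every positive solution tends to zero as $\vartheta\to\infty$, and the $\rho_j$ decrease strictly. Moreover,
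\[
\log(\rho_j/\rho_{j+1})\le2\pi h^\flat(\rho_j)\le2\pi h(\rho_j).
\]
Summing over $j$ gives $\sum_jh(\rho_j)=\infty$.

Now let $g=2^{-j}$ on $(\rho_{j+1},\rho_j]$, and set
\[
\Omega=(1-\psi(\vartheta))\chi(\rho)+\psi(\vartheta)g^\flat(\rho).
\]
The radial factors in $\mu$ and $\Omega$ vanish to infinite order at $\rho=0$, so both functions extend smoothly to the origin. Off the origin, $\Omega$ is positive. The radius never increases. If it stayed away from zero, then $\vartheta\to\infty$, which would force $\rho\to0$. Hence the origin is globally asymptotically stable, and each turn takes finite time.

On the upper half of a turn, $\mu=0$ and $\Omega=\chi(\rho)$. During turn $j$, the angular speed is at most $2^{-j}$ on a sector of angle $\pi/2$ in the lower half-plane. Thus $\tau_j\ge2^{j-1}\pi$, and $\sum_j1/\tau_j<\infty$. \hfill$\blacksquare$

\end{document}
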